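\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Q}{\mathcal{R}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}

\title{The Randomized Regret of Scheduling with a Classifier\\ Is Governed by Its Odds Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Dugois, Fagnon and Lucarelli, a classifier with a known confusion matrix distributes $n$ jobs into queues, and an adversary orders each queue. A scheduler then merges the queues on one machine to minimize the sum of completion times. For binary classifiers, adaptivity alone is known not to reduce the min-max regret. We show that randomization alone does not reduce it either, provided each label is correct at least half of the time, and we ask what the two achieve together. Up to an additive term linear in $n$, they multiply the regret by a factor $\varphi(D)\in[1/3,1/2)$ that depends only on the odds ratio $D$ of the matrix. As $D$ grows,
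\[
 \varphi(D)=\tfrac12-3^{-\sqrt{2\log_3D}\,+\,O(\log\log D)}.
\]
The factor $1/2$ is achieved by an algorithm that tosses a single fair coin, which is therefore asymptotically optimal for accurate classifiers. With $K$ classes and a biased coin, the same algorithm saves a fraction $1/K$ of the regret of \textsc{Min-Cost}, again up to a linear term.

\bigskip\noindent\textbf{Keywords:} Scheduling, Min-Max Regret, Randomization, Adaptivity, Confusion Matrix
\end{abstract}

\section{Introduction}

A scheduler that does not know the length of its jobs can often obtain a rough label for each of them, such as ``small'' or ``large''. Learning-augmented scheduling~\cite{PSK18,LM22} studies how to use such advice when it may be wrong. Dugois, Fagnon and Lucarelli~\cite{DFL26} recently proposed to give the scheduler the \emph{confusion matrix} of the classifier as well. The jobs sharing a label then form a queue whose content is known but whose order is not. The \emph{regret} of an algorithm is its excess cost over the best way of merging the queues in hindsight.

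For binary classifiers, they proved that no deterministic algorithm has a smaller worst-case regret than \textsc{Min-Cost}, which empties the queue of smaller average processing time first. This holds even for algorithms that react to the jobs they have executed. They also designed a randomized algorithm, \textsc{Rand-Half}, that fixes all its decisions in advance. Its guarantee improves on \textsc{Min-Cost} only when some label is wrong more often than it is right. For a useful classifier, these results leave open the possibility that nothing beats following the labels.

In this paper, we ask \emph{how much regret can be removed by an algorithm that is both adaptive and randomized, and which feature of the confusion matrix decides it}. When the entries of the matrix grow proportionally, the answer is that between one half and two thirds of the regret can be removed. The deciding feature is the \emph{odds ratio}, a classical measure of the quality of a diagnostic test~\cite{Glas03}. The removable fraction tends to one half as the odds ratio grows, and it does so more slowly than any power of that ratio.

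\section{Model Definition and Contributions}
\label{sec.model}

We use the model of~\cite{DFL26}. There are $n$ jobs to run without preemption on one machine, and the cost is $\sum_jC_j$. Each job belongs to one of $K$ classes. A job $j$ of class $\ell$ has processing time $p_j=\lambda_\ell$, where $\lambda_1<\dots<\lambda_K$. We write $\Delta=\lambda_K-\lambda_1$.

\medskip\noindent\textbf{Knowledge model.} The jobs that receive label $k$ form the queue $\Q_k$. The scheduler knows the number $e_{k\ell}$ of jobs of class $\ell$ in $\Q_k$, for all $k$ and $\ell$. Queues are numbered by non-decreasing average processing time, and \textsc{Min-Cost} (MC) empties them in this order. When $K=2$, the queue $\Q_k$ holds $s_k$ small and $L_k$ large jobs, and we assume that these four numbers are positive. The numbering of the queues then means that the \textbf{odds ratio}
\[
 D=\frac{s_1L_2}{s_2L_1}
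\]
is at least $1$. It equals $1$ if the labels carry no information, and $81$ if each label is right nine times out of ten.

\medskip\noindent\textbf{Uncertainty model.} A \textbf{scenario} $\sigma$ fixes an order on each queue. At every step, an algorithm selects a non-empty queue and executes its first remaining job. An \textbf{adaptive} algorithm may use the processing times of the completed jobs, whereas a \textbf{non-adaptive} one makes all its selections beforehand. Both kinds may be \textbf{randomized}, and the scenario does not depend on their random bits.

\medskip\noindent\textbf{Robustness criterion.} Let $\tilde C^{\mathcal A}_\sigma$ be the cost of algorithm $\mathcal A$ on $\sigma$, and let $\tilde C^*_\sigma$ be the least cost of a schedule that respects $\sigma$. We define
\[
 \Reg(\mathcal A)=\max_\sigma\left\{\E\big[\tilde C^{\mathcal A}_\sigma\big]-\tilde C^*_\sigma\right\},
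 \qquad \Reg^*=\min_{\mathcal A}\Reg(\mathcal A),
\]
where the minimum is over all randomized adaptive algorithms.

In a given schedule, the \textbf{harm} $h(i)$ of a job $i$ is the sum of $(p_i-p_j)^+$ over the jobs $j$ of \emph{other} queues that run after $i$. Let $H$ be the total harm. We have
\[
 \sum_jC_j=\sum_jp_j+\sum_{\{i,j\}}\min(p_i,p_j)+\sum_{i\text{ before }j}(p_i-p_j)^+,
\]
and the contribution of the pairs inside a queue is fixed by $\sigma$. Hence
\begin{equation}\label{eq.harm}
 \tilde C^{\mathcal A}_\sigma-\tilde C^*_\sigma=H^{\mathcal A}_\sigma-H^*_\sigma,
\end{equation}
where $H^*_\sigma$ is the least total harm under $\sigma$. The harm of \textsc{Min-Cost} does not depend on $\sigma$, and $H^*_\sigma=0$ when all queues are in non-decreasing order. Therefore $H^{\MC}_\sigma=\Reg(\MC)$ for every $\sigma$. For $K=2$ this value is $s_2L_1\Delta$, and it is optimal among deterministic algorithms~\cite[Theorems~3 and~4]{DFL26}.

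\medskip\noindent\textbf{Contributions and organization.} Section~\ref{sec.related} reviews earlier work. In Section~\ref{sec.simple}, we prove that \textsc{Min-Cost} is optimal among randomized non-adaptive algorithms whenever $s_1\ge L_1$ and $L_2\ge s_2$ (Theorem~\ref{th.nonadaptive}). We then give an adaptive algorithm, \textsc{Coin-Flip}, whose regret is at most $(1-1/K)\Reg(\MC)+(K-1)n\Delta$ for every matrix (Theorem~\ref{th.coin}). Section~\ref{sec.value} contains our main result (Theorem~\ref{th.main}). For every binary classifier, $\Reg^*$ is within $2n\Delta$ of $\varphi(D)\Reg(\MC)$, where $\varphi$ is a single function with values in $[1/3,1/2)$. We determine $1/2-\varphi(D)$ up to a factor $O(\sqrt{\log D})$ in each direction. Table~\ref{tab} summarizes the resulting picture.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
 & Non-adaptive & Adaptive\\
\midrule
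Deterministic & $1$ \ \cite{DFL26} & $1$ \ \cite{DFL26}\\
Randomized & $1$ \ (Theorem~\ref{th.nonadaptive}) & $\varphi(D)\pm 2n/(s_2L_1)$ \ (Theorem~\ref{th.main})\\
\bottomrule
\end{tabular}
\caption{Optimal regret in units of $s_2L_1\Delta$, when $s_1\ge L_1$ and $L_2\ge s_2$. The error term is $O(1/n)$ if the entries are fixed proportions of $n$.}
\label{tab}
\end{table}

\section{Related Work}
\label{sec.related}

The closest work is~\cite{DFL26}. To our knowledge, \textsc{Rand-Half} is the only randomized algorithm previously analyzed for this regret, and no lower bound against general randomized algorithms was known. The guarantee of \textsc{Rand-Half} is never below $(2\sqrt2-2)\Reg(\MC)\approx0.83\,\Reg(\MC)$.\footnote{The guarantee is $(s_2L_1-\delta)\Delta$. Using $D\ge1$ in the formula of~\cite[Theorem~5]{DFL26} gives $\delta\le s_2L_1\,t(1-t)/(1+t)\le(3-2\sqrt2)s_2L_1$, with $t=s_1/L_1$ in its first case and $t=L_2/s_2$ in its second.}

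When preemption is allowed, Round Robin is $2$-competitive for the sum of completion times~\cite{MPT94}. Purohit, Svitkina and Kumar~\cite{PSK18} combine it with an algorithm that trusts the predictions. Benomar and Perchet~\cite{BP26} recently found the optimal deterministic trade-off between consistency and robustness. For chains of jobs, the offline problem is polynomial~\cite{CMM67}. Lassota et al.~\cite{LLMS23} process unknown chains at rates proportional to their remaining weights, and J\"ager and Warode~\cite{JW24} show that this preemptive rule is $2$-competitive.

These ratios refer to the whole objective, which for an accurate classifier is much larger than the regret. We nevertheless borrow from this line of work. \textsc{Coin-Flip} mixes a trusting and a cautious algorithm, as in~\cite{PSK18}. Its cautious part is a non-preemptive relative of the rule of~\cite{LLMS23,JW24}, and it equalizes accumulated costs like the balance algorithm for server problems~\cite{MMS90}.

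Min-max regret is a standard criterion in robust optimization~\cite{KY97}. Mastin, Jaillet and Chin~\cite{MJC15} study its randomized version under scenario and interval uncertainty, where the solution is drawn before anything is observed. Our lower bounds average over inputs in the manner of Yao~\cite{Yao77}. Our sharp upper bound goes through a variant of ski rental~\cite{KMMO94} with a falling price and an unknown quantity to buy. The reduction writes an instance as a mixture of simple ones, an idea also used for multislope ski rental~\cite{LPR08}.

\section{Randomization with and without Adaptivity}
\label{sec.simple}

\subsection{Non-adaptive algorithms}

We first show that the limitation of \textsc{Rand-Half} on good classifiers is shared by every algorithm of its kind.

\begin{theorem}\label{th.nonadaptive}
If $K=2$, $s_1\ge L_1$ and $L_2\ge s_2$, then every randomized non-adaptive algorithm has regret at least $s_2L_1\Delta$.
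\end{theorem}
\begin{proof}
In scenario $\sigma$, the queue $\Q_1$ has its large jobs first and $\Q_2$ has its small jobs first. Scenario $\sigma'$ reverses both queues. In each of them the optimal harm is zero: take the queue that starts with its small jobs, and insert the whole other queue between its small and its large jobs.

Pair each of the first $L_1$ positions of $\Q_1$ with each of the first $s_2$ positions of $\Q_2$. Do the same with the last $L_1$ positions of $\Q_1$ and the last $s_2$ positions of $\Q_2$. By the hypothesis, these $2s_2L_1$ pairs are distinct. Each of them holds one small and one large job in $\sigma$, and the two sizes are exchanged in $\sigma'$. A fixed sequence of selections runs the two positions of a pair in the same order in both scenarios, so the pair causes harm $\Delta$ in one of them. Thus $H_\sigma+H_{\sigma'}\ge2s_2L_1\Delta$ for every sequence. Taking expectations and using~\eqref{eq.harm} proves the theorem.
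\end{proof}

\subsection{An adaptive algorithm with one coin}

An adaptive algorithm always knows how many jobs of each class remain in each queue. It can therefore compute the harm of a job as soon as the job completes.

\begin{definition}
\textsc{Balance} always selects a non-empty queue whose completed jobs have the least total harm. \textsc{Coin-Flip} runs \textsc{Balance} with probability $1/K$, and \textsc{Min-Cost} otherwise.
\end{definition}

\begin{theorem}\label{th.coin}
For every confusion matrix, the regret of \textsc{Coin-Flip} is at most
\[
 \left(1-\frac1K\right)\Reg(\MC)+(K-1)n\Delta.
\]
\end{theorem}

The proof relies on the following comparison of \textsc{Balance} with the optimal schedule.

\begin{lemma}\label{lem.balance}
In every scenario, the harm of \textsc{Balance} is at most $KH^*_\sigma+K(K-1)n\Delta$.
\end{lemma}
\begin{proof}
Let $h$ and $h^*$ denote the harm under \textsc{Balance} and under a fixed optimal schedule. For a job $i$, let $t_i$ be the sum of $h$ over its predecessors in its queue, and let $I_i=[t_i,t_i+h(i))$. \textsc{Balance} executes the jobs in non-decreasing order of $t_i$. Let $T$ be the largest total harm of a queue, so that the harm of \textsc{Balance} is at most $KT$.

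For each $t\in[0,T)$, consider the jobs whose interval contains $t$, and mark the one that comes first in the optimal schedule. The intervals of the marked jobs cover $[0,T)$, so $T\le\sum_{i\text{ marked}}h(i)$.

Suppose that $i$ is marked because of $t$, and let $i^+$ be the next job of its queue. Let $j$ be a job of another queue that \textsc{Balance} runs after $i^+$. Then $t_j\ge t_{i^+}>t$, so the interval of some predecessor of $j$ contains $t$. The optimal schedule runs $i$ before this predecessor, and hence before $j$. It follows that $h(i)\le h^*(i)+N_i\Delta$, where $N_i$ counts the jobs that \textsc{Balance} runs between $i$ and $i^+$, or after $i$ if $i^+$ does not exist. A job is counted at most once for each other queue, so $\sum_iN_i\le(K-1)n$. We conclude that $T\le H^*_\sigma+(K-1)n\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.coin}]
By Lemma~\ref{lem.balance}, the expected harm of \textsc{Coin-Flip} on $\sigma$ is at most $(1-1/K)\Reg(\MC)+H^*_\sigma+(K-1)n\Delta$. Now apply~\eqref{eq.harm}.
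\end{proof}

\section{The Optimal Regret of a Binary Classifier}
\label{sec.value}

From now on $K=2$, so \textsc{Coin-Flip} essentially halves the regret. We determine how much further one can go.

\begin{theorem}\label{th.main}
There is a non-decreasing function $\varphi:[1,\infty)\to[1/3,1/2)$ such that every binary classifier satisfies
\[
 \big|\Reg^*-\varphi(D)\,s_2L_1\Delta\big|\le2n\Delta.
\]
Moreover, with $J=\sqrt{2\log_3D}$, we have $\Omega(3^{-J}/J)\le\frac12-\varphi(D)\le O(J\,3^{-J})$ as $D\to\infty$.
\end{theorem}

Together with Theorem~\ref{th.coin}, this gives the following.

\begin{corollary}
If $s_2L_1/n\to\infty$, the regret of \textsc{Coin-Flip} is at most $(3/2+o(1))\Reg^*$. If in addition $D\to\infty$, it is $(1+o(1))\Reg^*$.
\end{corollary}

To prove Theorem~\ref{th.main}, we define $\varphi$ as the value of a continuous game. We then bound it from below with a recursive adversary, and from above with a recursive algorithm. In both recursions, one more level divides the distance to $1/2$ by about $3$, and the $m$-th level accounts for a factor of about $3^m$ in the odds ratio.

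\subsection{A continuous game}

We describe a schedule by the amounts $x$ and $y$ of large jobs executed in $\Q_1$ and $\Q_2$. Advancing in one queue costs the amount of small jobs still waiting in the other. A \emph{profile} on $[0,A]$ is a non-increasing, right-continuous function $U:[0,A]\to[0,1]$ that takes finitely many values and satisfies $U(A)=0$.

\begin{definition}[Game $\mathcal G(A,B)$]
An instance is a pair of profiles, $U_1$ on $[0,A]$ and $U_2$ on $[0,B]$. A path is a continuous curve from $(0,0)$ to $(A,B)$, non-decreasing in both coordinates and parametrized by $t=x+y$. Its cost is
\[
 \int U_2(y)\,dx+U_1(x)\,dy,
\]
and $\opt(U_1,U_2)$ is the infimum of this cost over all paths.

A strategy assigns a path to each instance, subject to the following rule. If the path of an instance passes through $(x,y)$, and a second instance agrees with it on $[0,x]$ and $[0,y]$, then the two paths coincide up to $(x,y)$.
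\end{definition}

The regret of a randomized strategy is the supremum over instances of its expected cost minus $\opt$. Let $v(A,B)$ be the infimum of these regrets, and define
\[
 \varphi(D)=v(1,D).
\]
Scaling both axes gives $v(A,B)=A\,\varphi(B/A)$ for $B\ge A$. Moreover, $v(A,B)$ is non-decreasing in $B$. Indeed, for $B<B'$ we can extend $U_2$ by zero, run a strategy for $\mathcal G(A,B')$, and replace $y$ by $\min(y,B)$. This neither increases the cost nor changes $\opt$.

The next lemma links the game to the scheduling problem. Its proof is a rounding argument, given in Appendix~\ref{app.round}.

\begin{lemma}\label{lem.round}
For every binary classifier, $|\Reg^*-\varphi(D)\,s_2L_1\Delta|\le2n\Delta$.
\end{lemma}

\subsection{Lower bound}

A strategy must advance in $\Q_2$ in case the small jobs of that queue are near its front. The adversary can respond by releasing almost all the small jobs of $\Q_1$. Progress in $\Q_2$ then becomes cheap, so the earlier expense was wasted, and the game starts again with a smaller odds ratio.

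\begin{lemma}\label{lem.lower}
We have $\varphi(1)\ge1/3$. For all $D\ge1$ and $0<\varepsilon\le1$,
\[
 \varphi\left(1+\frac D\varepsilon\right)\ge\frac13+\frac{\varphi(D)}3-\frac\varepsilon2.
\]
\end{lemma}
\begin{proof}
Fix a randomized strategy of regret $c$ for $\mathcal G(1,B)$, where $B\ge1$. Let $\gamma$ be its random path when both profiles are the indicator of $[0,1)$. For $a,a'\in(0,1]$, let $T(a,a')$ be the time at which $\gamma$ leaves $[0,a)\times[0,a')$. On any instance with $U_1=1$ on $[0,a)$ and $U_2=1$ on $[0,a')$, the strategy follows $\gamma$ until time $T(a,a')$, and has paid $T(a,a')$ by then.

\medskip\noindent\textbf{Step 1: An inequality for every path.} We claim that
\begin{equation}\label{eq.path}
 \int_0^1\big(T(a,1)+T(1,a)\big)\,2(1-a)\,da\ge\frac43.
\end{equation}
For $t<T(1,1)$, we have $t<T(a,1)$ exactly when $a>x(t)$, and $t<T(1,a)$ exactly when $a>y(t)$. The left side is thus the integral of $\big((1-x)^2+(1-y)^2\big)(dx+dy)$ along $\gamma$, up to time $T(1,1)$. By symmetry, assume that $x=1$ at that time. The function $\Psi=\frac13(1-x)^3+(1-x)(1-y)^2$ falls from $4/3$ to $0$ along this part of $\gamma$. It satisfies
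\[
 -\partial_x\Psi=(1-x)^2+(1-y)^2,\qquad -\partial_y\Psi=2(1-x)(1-y)\le(1-x)^2+(1-y)^2,
\]
which proves~\eqref{eq.path}. Note that the density $2(1-a)$ has mean $1/3$.

\medskip\noindent\textbf{Step 2: One-step instances.} Let $0<a<1$. If $U_1$ and $U_2$ are the indicators of $[0,1)$ and $[0,a)$, then $\opt\le a$. Hence
\begin{equation}\label{eq.target}
 c\ge\E[T(1,a)]-a.
\end{equation}
In the same way, $c\ge\E[T(a,1)]-a$. Adding these two bounds and using~\eqref{eq.path} gives $2c\ge4/3-2/3$. Therefore $\varphi(1)\ge1/3$.

\medskip\noindent\textbf{Step 3: Restarting the game.} Let $B=1+D/\varepsilon$ and $0<a<1$. Given an instance $(U_1',U_2')$ of $\mathcal G(1-a,D)$, define an instance of $\mathcal G(1,B)$ by
\[
 U_1(x)=\begin{cases}1&\text{if }x<a,\\ \varepsilon\,U_1'(x-a)&\text{if }x\ge a,\end{cases}
 \qquad
 U_2(y)=\begin{cases}1&\text{if }y<1,\\ U_2'(\varepsilon(y-1))&\text{if }y\ge1.\end{cases}
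\]
The map $\Pi(x,y)=\big((x-a)^+,\varepsilon(y-1)^+\big)$ preserves costs on $[a,1]\times[1,B]$. One can reach $(a,1)$ through $(a,0)$ at cost at most $a+\varepsilon$. Hence
\[
 \opt(U_1,U_2)\le a+\varepsilon+\opt(U_1',U_2').
\]

Assign to $(U_1',U_2')$ the image under $\Pi$ of the path taken on $(U_1,U_2)$. This is a strategy for $\mathcal G(1-a,D)$, because the values of $(U_1',U_2')$ up to $\Pi(x,y)$ determine those of $(U_1,U_2)$ up to $(x,y)$. The image does not move before time $T(a,1)$. Each of its later moves costs at most as much as the original move, since profiles are non-increasing. The original cost is therefore at least $T(a,1)$ plus the cost of the image. Taking the supremum over $(U_1',U_2')$, we obtain
\[
 c\ge\E[T(a,1)]-a-\varepsilon+v(1-a,D).
\]
Finally, $v(1-a,D)\ge v(1-a,(1-a)D)=(1-a)\varphi(D)$. Adding~\eqref{eq.target} and averaging with the density $2(1-a)$ gives $2c\ge\frac43-\frac23-\varepsilon+\frac23\varphi(D)$.
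\end{proof}

\subsection{Upper bound}

We first replace the profile $U_2$ by a single number. This leads to the following problem.

\begin{definition}[Purchase problem]
A buyer needs an unknown quantity $b\ge0$ of a good. The price at time $x$ is $U(x)$, where $U$ is a profile on a known horizon $[0,A]$. A plan is a non-decreasing right-continuous function $g:[0,A]\to[0,\infty]$ with $g(A)=\infty$, and we set $g(0^-)=0$. The buyer owns $\min(g(x),b)$ at time $x$, and pays both for waiting and for purchases:
\[
 \cost_U(g,b)=\int_0^A\mathbf 1\{g(x)<b\}\,dx+\int_{[0,A]}U\,d\min(g,b).
\]
A policy is a randomized map from profiles to plans in which $g$ on $[0,x]$ depends only on $U$ on $[0,x]$.
\end{definition}

The cost is non-decreasing in $b$. By considering the time at which the demand is met, we see that it is at least $\opt_U(b)=\min_x\{x+bU(x)\}$.

\begin{lemma}\label{lem.reduction}
Let $\kappa\ge0$. If a policy for $A=1$ satisfies $\E[\cost_U(g,b)]\le\opt_U(b)+c+\kappa b$ for all $U$ and $b$, then $\varphi(D)\le c+\kappa D$.
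\end{lemma}
\begin{proof}
Take an instance $(U_1,U_2)$ of $\mathcal G(1,D)$, and let $y_0$ be the first zero of $U_2$. Let $Y$ be the inverse of $y\mapsto\int_0^ydz/U_2(z)$ on $[0,y_0]$, extended by the constant $y_0$. Its right derivative is $U_2(Y(\tau))$. This is a non-increasing right-continuous step function with values in $[0,1]$ that eventually vanishes. It thus equals $\Prob(b>\tau)$ for some random variable $b\ge0$. Then $Y(\tau)=\E_b[\min(b,\tau)]$ and $\E_b[b]=y_0\le D$.

For a plan $g$, let $\gamma_g$ be the path that follows the graph of $Y\circ g$, with vertical segments at the jumps and a final vertical segment to $(1,D)$. The last segment is free, so the cost of $\gamma_g$ is
\[
 \int_0^1U_2\big(Y(g(x))\big)\,dx+\int_{[0,1]}U_1\,d(Y\circ g)=\E_b\big[\cost_{U_1}(g,b)\big].
\]
Any path can be capped at height $y_0$ until $x=1$ without increasing its cost, and it is then of the form $\gamma_g$. Hence $\opt(U_1,U_2)\ge\E_b[\opt_{U_1}(b)]$.

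Now follow $\gamma_g$, where $g$ is the plan that the policy produces from $U_1$. This is a strategy, because the part of $\gamma_g$ up to $(x,y)$ is determined by $g$ on $[0,x]$ and $U_2$ on $[0,y]$. Averaging the hypothesis over $b$ bounds its regret by $c+\kappa D$.
\end{proof}

In the purchase problem, \textsc{Coin-Flip} corresponds to a fair choice between buying nothing and spending one unit of money per unit of time. We perturb this rule slightly, and we restart it when the price has fallen far enough. For $m\ge0$, let
\[
 \beta_m=\frac1{9(m+1)3^m},\qquad c_m=\frac12-\beta_m,\qquad \kappa_m=3^{-m(m+1)/2}.
\]
For a fixed $m\ge1$, let
\[
 \rho=\frac{\beta_{m-1}}3,\qquad \eta=\frac1{2m+1},\qquad \mu=\frac{2\rho}{1/2-\rho},\qquad \varepsilon=2m\mu,
\]
and define $X(w)=w-\min\{\varepsilon w,\mu(1-w)\}$ for $w\in[0,1]$. The buyer aims to have spent $w$ at time $X(w)$, subject to a random budget $\theta\in\{0,\eta,1\}$ with
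\[
 \Prob(\theta\ge\eta)=\frac12+\beta_m,\qquad \Prob(\theta=1)=\frac12-\rho.
\]
Write $M(w)=\E[\min(\theta,w)]$. The analysis uses these choices only through the following inequalities, which are checked in Appendix~\ref{app.numbers}.

\begin{lemma}\label{lem.numbers}
We have $\varepsilon\le3^{-m}$ and $\mu\le1/2$. For all $0<w\le1$,
\begin{align}
 M(w)+c_{m-1}\big(1-X(w)\big)&\le c_m,\label{eq.R}\\
 M(w)+1-\Prob(\theta\ge w)\big(1-X(w)\big)&\le w+c_m.\label{eq.T}
\end{align}
\end{lemma}

Since $\varepsilon<1$, the map $X$ is an increasing bijection of $[0,1]$. Let $W$ be its inverse. Then $W(x)\ge x$, and
\begin{equation}\label{eq.W}
 W(x)-x\le\min\{\varepsilon W(x),\,\mu(1-x)\}.
\end{equation}

\begin{definition}[Policies $\mathcal P_m$]
If $m=0$ or $U(0)=0$, the policy $\mathcal P_m$ uses the plan $g\equiv\infty$. Otherwise, for $A=1$, let
\[
 G(x)=\int_0^x\frac{dW(z)}{U(z)},
\]
and let $a$ be the least $x>0$ such that $U(x)G(x)\le W(x)-x$.
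\begin{enumerate}
\item For $x<a$, set $g(x)=G(\min\{x,X(\theta)\})$. That is, follow $G$ until the budget $\theta$ is spent.
\item If $a<1$, run an independent copy of $\mathcal P_{m-1}$ on $[a,1]$, and add its plan to $g(a^-)$.
\end{enumerate}
For a general horizon, multiply times and quantities by $A$.
\end{definition}

The time $a$ is well defined. Indeed, $G$ is finite and continuous up to the first zero of $U$, and the defining inequality holds there. It fails for small $x>0$, where $UG=W$, and both of its sides are right-continuous.

\begin{lemma}\label{lem.policy}
For all $m\ge0$, $A$, $U$ and $b$, the expected cost of $\mathcal P_m$ is at most
\[
 \opt_U(b)+c_mA+\kappa_m\,b\,U(0).
\]
\end{lemma}
\begin{proof}
We use induction on $m$. The plan $g\equiv\infty$ costs $bU(0)$, which settles the cases $m=0$ and $U(0)=0$. The case $b=0$ is trivial, and by scaling we may take $A=1$.

We have $G(a)\ge W(a)/U(0)$, while $U(a)G(a)\le\varepsilon W(a)$ by~\eqref{eq.W}. So $U(a)\le\varepsilon U(0)$, and $\kappa_{m-1}U(a)\le\kappa_mU(0)$. Let $\omega=\min_{x\ge a}\{x-a+bU(x)\}$. The demand left at time $a$ is at most $b$. By induction, for each value of $\theta$, the expected cost incurred on $[a,1]$ is at most
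\begin{equation}\label{eq.tail}
 \omega+c_{m-1}(1-a)+\kappa_mbU(0).
\end{equation}
This also holds for $a=1$, when that cost is zero. Since $\opt_U(b)\le a+\omega$, there are two cases.

\medskip\noindent\textbf{Case 1: $\opt_U(b)=a+\omega$.} Before time $a$, waiting costs at most $a$, and purchases cost at most $M(W(a))$ in expectation. Adding~\eqref{eq.tail} and applying~\eqref{eq.R} with $w=W(a)$ gives the claim.

\medskip\noindent\textbf{Case 2: $\opt_U(b)<a+\omega$.} Then $\opt_U(b)=x^*+bU(x^*)$ for some $x^*<a$. The definition of $a$ gives $U(x^*)G(x^*)\ge W(x^*)-x^*$, which is also true if $x^*=0$. Since $U$ is non-increasing, we have $U(x^*)\big(G(z)-G(x^*)\big)\ge W(z)-W(x^*)$ for $z$ on either side of $x^*$. Adding the two inequalities gives
\begin{equation}\label{eq.key}
 x^*+U(x^*)G(z)\ge W(z)\qquad\text{for all }z\in[0,a].
\end{equation}
If $b\ge G(a)$, then~\eqref{eq.key} and the definition of $a$ yield
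\[
 \opt_U(b)\ge W(a)+\big(b-G(a)\big)U(a)\ge a+bU(a)\ge a+\omega,
\]
which is a contradiction. Hence $b=G(z)$ for some $0<z<a$. Put $w=W(z)$. By~\eqref{eq.key}, we have $\opt_U(b)\ge w$.

If $\theta\ge w$, the demand is met at time $z=X(w)$, and the cost is $w+X(w)$. If $\theta<w$, the cost before time $a$ is $\theta+a$. Moreover, $\omega\le bU(a)\le G(a)U(a)\le\mu(1-a)$ by~\eqref{eq.W}, and $\mu+c_{m-1}\le1$. By~\eqref{eq.tail}, the expected total cost given such a $\theta$ is at most $\theta+1+\kappa_mbU(0)$. Averaging over $\theta$, the expected cost is at most
\[
 M(w)+1-\Prob(\theta\ge w)\big(1-X(w)\big)+\kappa_mbU(0).
\]
By~\eqref{eq.T}, this is at most $w+c_m+\kappa_mbU(0)$, and the claim follows.
\end{proof}

We can now assemble the two bounds.

\begin{proof}[Proof of Theorem~\ref{th.main}]
Lemma~\ref{lem.round} gives the estimate of $\Reg^*$. The function $\varphi$ is non-decreasing, so $\varphi\ge1/3$ by Lemma~\ref{lem.lower}. Let $\delta(D)=1/2-\varphi(D)$. Since $U(0)\le1$, Lemmas~\ref{lem.reduction} and~\ref{lem.policy} give
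\begin{equation}\label{eq.up}
 \delta(D)\ge\frac1{9(m+1)3^m}-\frac D{3^{m(m+1)/2}}\qquad\text{for all }m\ge0.
\end{equation}
The right side is positive for large $m$, so $\varphi(D)<1/2$.

Next, let $D_0=1$ and $D_m=1+3^mD_{m-1}$. Then $\kappa_mD_m=\sum_{i=0}^m\kappa_i\le3/2$. Lemma~\ref{lem.lower} gives $\delta(D_0)\le1/6$ and, with $\varepsilon=3^{-m}$, it gives $3^m\delta(D_m)\le3^{m-1}\delta(D_{m-1})+1/2$. Therefore
\begin{equation}\label{eq.down}
 \delta(D)\le\frac{3m+1}{6\cdot3^m}\qquad\text{whenever }D\ge\tfrac32\cdot3^{m(m+1)/2}.
\end{equation}
Recall that $D=3^{J^2/2}$, and suppose that $J\ge1$. Taking $m=\lceil J\rceil+1$ in~\eqref{eq.up} and $m=\lfloor J\rfloor-1$ in~\eqref{eq.down}, we obtain
\[
 \left(\frac1{81(J+3)}-3^{-J/2-1}\right)3^{-J}\le\delta(D)\le\frac92\,J\,3^{-J}.\qedhere
\]
\end{proof}

\begin{remark}
An error term linear in $n$ is unavoidable. Take $s_1=L_2=4s_2L_1$, and put the large jobs of $\Q_1$ first. Let $q$ be the probability that the algorithm selects $\Q_2$ before finishing them. If $\Q_2$ has its small jobs first, the regret is at least $(1-q)s_2L_1\Delta$. If it has its large jobs first, the regret is at least $q(s_1-s_2L_1)\Delta=3qs_2L_1\Delta$. Thus $\Reg^*\ge\frac34s_2L_1\Delta$, while $n\le10s_2L_1$.
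\end{remark}

\section{Conclusions and Perspectives}

For a good binary classifier, neither adaptivity nor randomization improves on following the labels. Together they remove more than half of the regret on large instances, and the exact fraction depends only on the odds ratio. As this ratio grows, one fair coin captures almost all of the gain.

Two questions remain. First, we do not know the exact value of $\varphi$ at any finite $D$, even at $D=1$. Second, for $K\ge3$ we only have the upper bound of Theorem~\ref{th.coin}. It would be interesting to decide whether its factor $1-1/K$ can be replaced by a constant smaller than $1$ that does not depend on $K$.

\begin{thebibliography}{99}

\bibitem{PSK18} M.~Purohit, Z.~Svitkina and R.~Kumar. Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.

\bibitem{LM22} A.~Lindermayr and N.~Megow. Permutation predictions for non-clairvoyant scheduling. In \emph{SPAA}, 2022.

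\bibitem{DFL26} A.~Dugois, V.~Fagnon and G.~Lucarelli. Robust non-clairvoyant scheduling with classification models. arXiv:2610.01343, 2026.

\bibitem{Glas03} A.~S. Glas, J.~G. Lijmer, M.~H. Prins, G.~J. Bonsel and P.~M.~M. Bossuyt. The diagnostic odds ratio: a single indicator of test performance. \emph{Journal of Clinical Epidemiology}, 56:1129--1135, 2003.

\bibitem{MPT94} R.~Motwani, S.~Phillips and E.~Torng. Nonclairvoyant scheduling. \emph{Theoretical Computer Science}, 130:17--47, 1994.

\bibitem{BP26} Z.~Benomar and V.~Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.

\bibitem{CMM67} R.~W. Conway, W.~L. Maxwell and L.~W. Miller. \emph{Theory of Scheduling}. Addison-Wesley, 1967.

\bibitem{LLMS23} A.~Lassota, A.~Lindermayr, N.~Megow and J.~Schl\"oter. Minimalistic predictions to schedule jobs with online precedence constraints. arXiv:2301.12863, 2023.

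\bibitem{JW24} S.~J\"ager and P.~Warode. Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs. arXiv:2309.12031, 2023.

\bibitem{MMS90} M.~S. Manasse, L.~A. McGeoch and D.~D. Sleator. Competitive algorithms for server problems. \emph{Journal of Algorithms}, 11:208--230, 1990.

\bibitem{KY97} P.~Kouvelis and G.~Yu. \emph{Robust Discrete Optimization and Its Applications}. Kluwer, 1997.

\bibitem{MJC15} A.~Mastin, P.~Jaillet and S.~Chin. Randomized minmax regret for combinatorial optimization under uncertainty. In \emph{ISAAC}, 2015.

\bibitem{Yao77} A.~C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. In \emph{FOCS}, 1977.

\bibitem{KMMO94} A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch and S.~Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 11:542--571, 1994.

\bibitem{LPR08} Z.~Lotker, B.~Patt-Shamir and D.~Rawitz. Rent, lease or buy: randomized algorithms for multislope ski rental. arXiv:0802.2832, 2008.

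\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem.round}}
\label{app.round}

We measure harm in units of $\Delta$. A small job then does no harm, and the harm of a large job is the number of small jobs left in the other queue. We use the version of the game played on $[0,L_1]\times[0,L_2]$, in which $U_k$ takes values in $[0,s_k]$. The substitution $x'=s_2x$, $y'=s_1y$, $U_k'=U_k/s_k$ preserves costs. The value of this version is therefore $v=v(s_2L_1,s_1L_2)=\varphi(D)s_2L_1$.

In a scenario, let $u_k(i)$ be the number of small jobs behind the $i$-th large job of $\Q_k$, with $u_k(i)=0$ for $i>L_k$. Cut each queue after each of its large jobs. This gives blocks $1,\dots,L_k+1$, and we regard later blocks as empty. Once block $i$ of $\Q_k$ has been executed, $u_k(i)$ small jobs remain in $\Q_k$.

\medskip\noindent\textbf{From schedules to paths.} The \emph{lattice path} of a schedule takes a unit step to the right for each large job of $\Q_1$, and a unit step up for each large job of $\Q_2$. A step to the right from $(i,j)$ corresponds to a job of harm at least $u_2(j+1)$, and a step up to a job of harm at least $u_1(i+1)$. Consequently,
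\begin{equation}\label{eq.lattice}
 \text{the lattice path costs at most $H$, if $U_k(i)\le u_k(i+1)$ for all $k$ and all integers $i$.}
\end{equation}

\medskip\noindent\textbf{From paths to schedules.} Fix a path and an integer $r\ge1$. Execute the first $r$ blocks of both queues. Then execute block $i+r$ of $\Q_1$ when $x$ first reaches an integer $i\ge1$, and proceed likewise with $\Q_2$ and $y$, breaking ties in favor of $\Q_1$. The initial blocks do harm at most $r(s_1+s_2)$. For every point $(x,y)$ of the path with $i-1\le x<i$, block $\lfloor y\rfloor+r$ of $\Q_2$ runs before block $i+r$ of $\Q_1$. The harm of the latter block is thus at most $\int_{i-1}^iu_2(\lfloor y\rfloor+r)\,dx$. Summing over both queues gives
\begin{equation}\label{eq.ahead}
 H\le r(s_1+s_2)+\int u_2(\lfloor y\rfloor+r)\,dx+u_1(\lfloor x\rfloor+r)\,dy.
\end{equation}

\medskip\noindent\textbf{Proof that $\Reg^*\le v+n$.} Given a scenario, set $U_k(z)=u_k(\lfloor z\rfloor+1)$. Applying~\eqref{eq.lattice} to an optimal schedule gives $\opt(U_1,U_2)\le H^*_\sigma$. Given a strategy, turn its path into a schedule with $r=1$. An adaptive algorithm can do this. At a point $(x,y)$, it has seen enough jobs to know $U_1$ below $\lfloor x\rfloor+1$ and $U_2$ below $\lfloor y\rfloor+1$, and this determines the path until the next block is due. By~\eqref{eq.ahead}, its harm exceeds the cost of the path by at most $n$.

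\medskip\noindent\textbf{Proof that $v\le\Reg^*+2n$.} Given an instance, take a scenario with $u_k(i+1)=\lceil U_k(i)\rceil$ for $0\le i\le L_k$. Given an algorithm, follow the lattice path of its schedule. This is a strategy: at $(i,j)$, the profiles seen so far determine both queues up to and including their next large job, and hence they determine the next step. By~\eqref{eq.lattice}, the cost is at most the harm of the algorithm. On the other hand, $u_k(\lfloor z\rfloor+2)\le U_k(z)+1$ for all $z$. Applying~\eqref{eq.ahead} with $r=2$ to every path gives
\[
 H^*_\sigma\le\opt(U_1,U_2)+2(s_1+s_2)+L_1+L_2\le\opt(U_1,U_2)+2n.
\]
Both simulations apply to each outcome of the random bits, so the lemma follows from~\eqref{eq.harm}.\qed

\section{Proof of Lemma~\ref{lem.numbers}}
\label{app.numbers}

We have $\rho=1/(9m3^m)\le1/27$ and $\beta_m=\rho m/(m+1)$. Hence $4\rho\le\mu\le\frac{108}{25}\rho\le\frac4{25}$, and $\varepsilon=2m\mu\le\frac{24}{25}3^{-m}$. The two terms of the minimum in $X$ are equal at $w=\eta$. Put $q=1/2+\beta_m$ and $q'=1/2-\rho$. Then $q'(1+\mu)=1-q'$, and
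\[
 M(1)=q'+(q-q')\eta=\frac12-\rho+\frac{\rho}{m+1}=c_m.
\]

\medskip\noindent\textbf{Case 1: $\eta<w\le1$.} Here $\Prob(\theta\ge w)=q'$, $M(w)=c_m-q'(1-w)$ and $1-X(w)=(1+\mu)(1-w)$. Substituting these values shows that~\eqref{eq.T} holds with equality. For~\eqref{eq.R}, it suffices that $c_{m-1}(1+\mu)\le q'$. After multiplication by $q'$, this reads
\[
 \left(\tfrac12-3\rho\right)\left(\tfrac12+\rho\right)\le\left(\tfrac12-\rho\right)^2,
\]
and the right side exceeds the left by $4\rho^2$.

\medskip\noindent\textbf{Case 2: $0<w\le\eta$.} Here $\Prob(\theta\ge w)=q$, $M(w)=qw$ and $X(w)=(1-\varepsilon)w$. The left side of~\eqref{eq.T} equals $w+c_m+(2\beta_m-q\varepsilon)w$, and $q\varepsilon\ge\mu\ge4\rho\ge2\beta_m$. The left side of~\eqref{eq.R} is affine on $[0,\eta]$. It equals $c_{m-1}\le c_m$ at $0$, and it is at most $c_m$ at $\eta$ by Case~1 and continuity.\qed

\end{document}
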